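# Deterministic stationary strategies for continuous-time discounted Markov control processes without convexity or ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite horizon discounted problem for a controlled martingale problem with locally compact state space, compact action space, and continuous, possibly unbounded, transition and reward rates. We assume a Lyapunov condition, well-posedness under constant mixed actions, approximability by piecewise constant controls, and a local condition on the generator. The last one says, roughly, that a mixed action either can be kept in motion or consists of pure jump actions. We prove that, for each ε > 0, some deterministic stationary strategy, with a suitably selected Markov process, is ε-optimal from every initial state. For a generic reward there is an optimal one. The optimal reward is the unique solution of a resolvent form of the optimality equation. No regularity of the optimal reward is assumed. For Lipschitz diffusions with jumps of bounded rate, the hypotheses other than the Lyapunov condition hold as soon as, at each state, some action produces nonzero noise. For scalar systems without noise or jumps our condition is also necessary.

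## 1 Introduction

Our subject is the infinite horizon discounted reward of a continuous-time Markov control process specified by a martingale problem. We ask whether the controller can come within ε of the optimal reward $V^*$, from all initial states at once, by a rule that neither randomizes nor looks at the clock.

Positive answers are known for particular models, such as controlled Markov chains [11], nondegenerate diffusions [14, 18], and deterministic problems with free terminal time [1, 6]. General Markov processes were treated by Doshi [7] for bounded rates, and by Prieto-Rumeau and Hernández-Lerma [19] for unbounded rates. Theorem 4.5 of [19] states that $V^*$ is the unique solution of

$$\alpha v(x)=\sup_{a}\{r(x,a)+L^av(x)\} \tag{1}$$

and that ε-optimal deterministic stationary strategies exist. Its main hypothesis, Assumption E, concerns the unknown function: $V^*$ must be continuous and lie in the domain of the generator of every strategy, and the right side of (1) must be continuous. The proof also takes for granted that every measurable selector generates a process. Both requirements fail in simple degenerate models. Example 4.3 below shows that, without the second one, the assertion on stationary strategies can be false even under Assumption E.

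Compactification and occupation measure methods [3, 4, 8, 16] need no regularity of $V^*$. They produce randomized strategies, and the randomization is removed under a convexity hypothesis. For degenerate diffusions without convexity, Krylov [15] works with the larger class of adjoint Markov strategies. The purification theorem of Feinberg and Piunovskiy [10] concerns discrete time, atomless transitions and a fixed initial distribution.

In this paper we obtain ε-optimal deterministic stationary strategies with no hypothesis on $V^*$, no hypothesis on measurable selectors, and no convexity or ellipticity. We require instead continuous data, a locally compact state space and a compact action space, together with Assumptions A, B and C below. Assumption A is a Lyapunov condition, B is a standard well-posedness property, and C is a new local condition on the generator. For a Lipschitz diffusion satisfying Assumption A, it suffices that at each state the diffusion matrix be nonzero for one action. As far as we know, this case is already new. As in [19], a strategy comes with a chosen solution of its martingale problem, and we do not claim that this solution is unique.

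The idea is the following. A time-dependent strategy imitates a mixture of actions by alternating quickly among them. A stationary strategy has to use the motion of the state as its clock. We add to the reward a small term that oscillates rapidly in the state variable. A controller who randomizes can earn a definite amount from this term by correlating the action with the oscillation, without altering the dynamics in the limit. A category argument then shows that, for a generic reward, optimal stationary strategies do not randomize where the state keeps moving.

The use of a generic objective to force extremality is due, for differential inclusions and time-dependent perturbations, to Bressan [5]. We also use Krylov's Markov selection [13] and the small correctors familiar from averaging theory. The new step is Lemma 6.1.

Section 2 describes the model and Section 3 states the results. Section 4 applies them to diffusions with jumps and to spin systems, and discusses sharpness. Section 5 collects preliminary lemmas. The proofs are in Sections 6 and 7.

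## 2 The control model

The state space $X$ is a Borel space carrying a continuous function $W:X\to[1,\infty)$ with compact sublevel sets. Thus $X$ is locally compact and Polish. The action space $A$ is a compact metric space. We write $\|\cdot\|$ for the supremum norm, and $B_W$ for the Borel functions with $\|v\|_W:=\|v/W\|<\infty$. A function $h$ is $o(W)$ if for each $\delta>0$ there is a constant $C$ with $|h|\le\delta W+C$.

**Mixed actions.** Let $\mathbb M$ be the compact space of probability measures on $A$, and let $\mathrm{Lip}$ be the set of 1-Lipschitz functions from $A$ to $[0,1]$. We metrize $\mathbb M$ by
$$\rho(m,m'):=\sup_{g\in \mathrm{Lip}}|m(g)-m'(g)|.$$
For $h$ defined on $X\times A$ we put $h(x,m):=\int h(x,a)\,m(da)$.

**The generator.** The test functions form a set $\mathcal D\subseteq C_b(X)$ with three properties. It separates points. For each $x$ it contains a compactly supported function that does not vanish at $x$. It contains $F(u_1,\dots,u_k)$ whenever $u_i\in\mathcal D$ and $F\in C^\infty(\mathbb R^k)$. The generator is a linear map $L:\mathcal D\to C(X\times A)$ with $L1=0$. Its values, which need not be bounded, are written $L^au(x)$, and $L^mu:=\int L^au\,m(da)$.

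**Relaxed controls.** Let $\Omega$ be the space of pairs $(x_\cdot,\Lambda_\cdot)$, where $x_\cdot$ is a càdlàg path in $X$ and $\Lambda_\cdot$ is a measurable path in $\mathbb M$. The first factor has the Skorokhod topology. The second has the vague topology of the measures $dt\,\Lambda_t(da)$, and is compact. Let $\mathcal F_t$ be generated by $x_s$ and $\int_0^s\Lambda_{s'}ds'$ for $s\le t$. We use the predictable version of $\Lambda$ obtained by differentiating from the left. Stopping times refer to the usual augmentation.

A *relaxed control* from $x$ is a probability $P$ on $\Omega$ under which $x_0=x$ and
$$M^u_t:=u(x_t)-u(x)-\int_0^tL^{\Lambda_s}u(x_s)\,ds$$
is a local martingale for every $u\in\mathcal D$. These form the set $\mathcal P(x)$. A *step control* is a relaxed control under which, for some $T>0$, $\Lambda$ is a.s. constant on each interval $(iT,(i+1)T)$.

Fix a discount rate $\alpha>0$ and a reward rate $r:X\times A\to\mathbb R$. For $h$ on $X\times\mathbb M$ define
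$$J(h,P):=E\int_0^\infty e^{-\alpha t}h(x_t,\Lambda_t)\,dt,\qquad V_r(x):=\sup_{P\in\mathcal P(x)}J(r,P).$$
We write $V^*:=V_r$ when the reward is not being varied.

**Stationary strategies.** A *randomized stationary strategy* is a Borel map $\eta:X\to\mathbb M$ together with a Borel family $P_x\in\mathcal P(x)$ such that $(x_t,P_x)$ is a homogeneous Markov process and $\Lambda_t=\eta(x_t)$ holds $dt\otimes P_x$-a.e. for every $x$. It is *deterministic* if $\eta(x)=\delta_{f(x)}$ for a Borel map $f:X\to A$.

We denote the set of deterministic stationary strategies by $\mathbb F$, and put $V(f,x):=J(r,P_x)$. A strategy is *ε-optimal* if its reward is at least $V^*(x)-\varepsilon$ for every $x$, and *optimal* if this holds with $\varepsilon=0$. The benchmark $V^*$ allows randomized and history-dependent controls.

**Assumption A.**

(a) For some $0<c<\alpha$, the process $W(x_t)-c\int_0^tW(x_s)ds$ is a local supermartingale under every relaxed control.

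(b) The reward rate $r$ is continuous and $o(W)$.

Part (a) is the martingale form of $LW\le cW$. The condition $LW\le cW+b$ of [19] reduces to it on adding $b/c$ to $W$.

**Assumption B.**

(a) For each $x\in X$ and $m\in\mathbb M$ there is exactly one $P^m_x\in\mathcal P(x)$ under which $\Lambda\equiv m$.

(b) For each $x\in X$ and $P\in\mathcal P(x)$ there are step controls $P_k\in\mathcal P(x)$ with $J(h,P_k)\to J(h,P)$ for all $h\in C_b(X\times\mathbb M)$.

Assumption B does not ask that any feedback equation be solvable.

**Remark 2.1** State-dependent action sets of the form $A(x)=\pi(x,A)$, with $\pi$ continuous, are covered by composing $L$ and $r$ with $\pi$.

## 3 The infinite horizon problem

We distinguish two kinds of local behavior.

**Holding actions.** Fix a Borel set $K_0\subseteq X\times A$, possibly empty, on which the generator is of pure jump type:
$$L^au(x)=\int(u(y)-u(x))\,q(dy|x,a)\qquad\text{for }(x,a)\in K_0,\ u\in\mathcal D.$$
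Here $q$ is a finite Borel kernel with $q(\{x\}|x,a)=0$. The elements of $A_0(x):=\{a:(x,a)\in K_0\}$ are the *holding actions* at $x$.

**Definition 3.1** A pair $(x^\circ,m^\circ)\in X\times\mathbb M$ is *restless* if there are open neighborhoods $N$ of $x^\circ$ and $O$ of $m^\circ$, a number $\kappa\in(0,1)$ and continuous functions $w_n:X\to[-1,1]$ with the following property. For each $m$ in a dense subset $O'$ of $O$ there are $u_n,v_n\in\mathcal D$ with $\|u_n\|+\|v_n\|\to0$ such that, for all large $n$,
$$|L^{m'}u_n|\le1\quad\text{and}\quad w_nL^{m'}u_n+L^{m'}v_n\ge\kappa\quad\text{on }N \tag{2}$$
whenever $m'\in\mathbb M$ and $(1-\kappa)m\le m'\le(1+\kappa)m$.

The restless pairs form an open set. Since $Lu_n$ and $Lv_n$ have small time averages, (2) prevents $w_n(x_t)$ from staying nearly constant. For diffusions we shall take $w_n(x)=\cos(n\,\xi\cdot x)$.

**Assumption C.** If $x\in X$ and $m\in\mathbb M$ is not a Dirac measure, then either $(x,m)$ is restless or $m(A_0(x))=1$.

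For $f\in\mathbb F$ write $r_f(x):=r(x,f(x))$ and $R^f_\beta h(x):=E_x\int_0^\infty e^{-\beta t}h(x_t)\,dt$.

**Theorem 3.2** *Suppose that Assumptions A, B and C hold.*

*(i) For every $\varepsilon>0$ there is $f\in\mathbb F$ such that $V(f,x)\ge V^*(x)-\varepsilon$ for all $x\in X$.*

*(ii) The function $V^*$ is continuous. For each $\lambda>0$ it is the unique solution in $B_W$ of*
$$v(x)=\sup_{f\in\mathbb F}R^f_{\alpha+\lambda}(r_f+\lambda v)(x),\qquad x\in X. \tag{3}$$

With $\beta=\alpha+\lambda$, equation (3) can be written
$$\sup_{f\in\mathbb F}\{\beta R^f_\beta(r_f-\alpha v)+\beta(\beta R^f_\beta-I)v\}=0 .$$
This is (1) with the generator replaced by its Yosida approximation, and with $r_f-\alpha v$ averaged accordingly.

Theorem 3.2 follows from a result on exact optimality that does not need Assumption C.

**Theorem 3.3** *Suppose that Assumptions A and B hold. For every $p$ in a dense $G_\delta$ subset of $C_b(X\times A)$, the problem with reward $r+p$ has an optimal randomized stationary strategy $\eta$ with the following property: $\eta(x)$ is a Dirac measure whenever $(x,\eta(x))$ is restless or $\eta(x)$ is carried by $A_0(x)$. If Assumption C also holds, this strategy is deterministic.*

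**Remark 3.4** If all actions are holding, as for controlled Markov chains, no perturbation is needed. Lemmas 5.3 and 5.4 then give an optimal $f\in\mathbb F$ for $r$ itself.

Let us compare Theorem 3.2 with [19, Theorem 4.5]. Assumption E of [19] is dropped, the process generated by the strategy is constructed rather than presupposed, and ε-optimality is relative to all relaxed controls. Our hypotheses are not weaker in every respect, however. Local compactness, compactness of $A$, continuity of the data and Assumptions B and C are not required in [19], where the reward may also be $O(W)$. Finally, we obtain (3) rather than (1), because $L^aV^*$ need not be defined.

## 4 Examples

**Controlled diffusions with jumps.** Let $X=\mathbb R^d$, $\mathcal D=\mathbb R+C_c^\infty(\mathbb R^d)$ and
$$L^au(x)=b(x,a)\cdot\nabla u(x)+\tfrac12\operatorname{tr}\big(\sigma\sigma^{\mathsf T}(x,a)\nabla^2u(x)\big)+\int(u(y)-u(x))\,q(dy|x,a).$$
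This includes piecewise deterministic and pure jump processes.

**Assumption CD.**

(a) The coefficients $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $a$. The kernel $q$ is weakly continuous and has bounded total mass.

(b) The function $W$ is of class $C^2$, and $L^aW\le cW$ for all $a$, where $0<c<\alpha$. The reward is continuous and $o(W)$.

(c) If $x$ is such that $\sigma(x,a)=0$ for all $a$, then $0$ is not a convex combination of nonzero vectors of the form $b(x,a)$.

**Theorem 4.1** *(i) Assumptions CD(a) and CD(b) imply Assumptions A and B. Under them, for each $\varepsilon>0$ there is an ε-optimal randomized stationary strategy $\eta$ that randomizes only at states $x$ where $\sigma(x,\cdot)\equiv0$ and $b(x,\eta(x))=0$.*

*(ii) If CD(c) also holds, then so does Assumption C, and the conclusions of Theorem 3.2 follow.*

Condition CD(c) is void if at each state some action has $\sigma(x,a)\ne0$. The noise may have rank one, may act on an irrelevant coordinate, and may vanish for all other actions. The next result shows that CD(c) cannot simply be omitted.

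**Proposition 4.2** *Let $d=1$, $\sigma=0$ and $q=0$, and assume CD(a). Then CD(c) holds if and only if, for every bounded continuous reward and every $\varepsilon>0$, there is an ε-optimal $f\in\mathbb F$.*

We do not claim necessity in higher dimensions or in the presence of noise.

**Example 4.3** Let $\dot x=a\in\{-1,1\}$, $r=-x^2$ and $W=x^4+C$ with $C$ large. Moving to the origin and then alternating quickly in time shows that
$$V^*(x)=-\int_0^{|x|}e^{-\alpha t}(|x|-t)^2dt,$$
and that deterministic time-dependent strategies have the same supremum. This function is $C^1$ and the speed is bounded, so Assumptions A and E of [19] hold. However, by (12) below, every $f\in\mathbb F$ gives $|x_t|=t$ from the origin. Hence $V(f,0)=-2/\alpha^3$, whereas $V^*(0)=0$.

Under Assumption CD one cannot in general take $\varepsilon=0$. For $\dot x=(1,a)$ with $a=\pm1$ and $r=-\min\{1,|x_2|\}$, an optimal control from the origin must keep $x_2\equiv0$, and this requires randomization.

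**Controlled spin systems.** Let $X=\{-1,1\}^{\mathbb Z^d}$ and $W=1$. Let $\mathcal D$ consist of the functions of finitely many spins, and set
$$L^au(x)=\sum_ic_i(x,a)\,(u(x^i)-u(x)),$$
where $x^i$ is $x$ with the spin at $i$ reversed.

**Assumption CS.** The reward and the rates $c_i$ are continuous. There are constants $R$ and $c_\pm$ such that $c_i(x,a)$ depends on $x$ only through the spins within distance $R$ of $i$, and $0<c_-\le c_i\le c_+$.

**Theorem 4.4** *Assumption CS implies Assumptions A, B and C, and hence the conclusions of Theorem 3.2.*

## 5 Preliminary results

Assumptions A and B are in force in this section and the next. The first three lemmas are standard in substance [8, 13, 20]. All the lemmas apply equally to $r+p$ for $p\in C_b(X\times A)$, and $\|V_{r+p}-V_r\|\le\|p\|/\alpha$.

By Assumption A(a), $e^{-ct}W(x_t)$ is a supermartingale. With $\tau_R:=\inf\{t:W(x_t)>R\}$, every $P\in\mathcal P(x)$ therefore satisfies
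$$EW(x_t)\le e^{ct}W(x),\qquad P(\tau_R\le T)\le e^{cT}W(x)/R. \tag{4}$$
In particular $V_r$ is $o(W)$. A continuous $o(W)$ function is a bounded continuous function plus a remainder dominated by $\delta W$. So (4) also extends Assumption B(b) to continuous $h$ that are $o(W)$.

**Lemma 5.1** *Let $y_n\to y$ and $P_n\in\mathcal P(y_n)$.*

*(i) A subsequence of $(P_n)$ converges to an element of $\mathcal P(y)$. In particular, $P^m_x$ is continuous in $(x,m)$.*

*Suppose now that $P_n\to P$.*

*(ii) If $h\in C(X\times A)$ is $o(W)$ and $T\le\infty$, then $E_n\int_0^Te^{-\alpha t}h(x_t,\Lambda_t)dt$ converges to the same expectation under $P$. For continuous $\eta:X\to\mathbb M$, the functional*
$$D_\eta(P):=E\int_0^\infty e^{-\alpha t}\rho(\Lambda_t,\eta(x_t))\,dt$$
*satisfies $D_\eta(P)\le\liminf D_\eta(P_n)$.*

*(iii) Let $v_n$ and $v$ be Borel functions dominated in modulus by one $o(W)$ function, with $\liminf v_n(z_n)\ge v(z)$ whenever $z_n\to z$. Then $\liminf E_nv_n(x_T)\ge Ev(x_T)$ for every finite $T$.*

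*Proof.* (i) Let $\tau\le\tau'\le\tau+\delta$ be stopping times bounded by $\tau_R\wedge T$. The martingale properties of $M^u$ and $M^{u^2}$ give
$$E\big(u(x_{\tau'})-u(x_\tau)\big)^2\le C_{u,R}\,\delta \tag{5}$$
under every relaxed control. By (4) and Aldous' criterion, the processes $u(x_\cdot)$ are tight under $(P_n)$. The algebra $\mathcal D$ is dense in $C_b(X)$ for locally uniform convergence, and (4) gives compact containment. These facts imply tightness of $x_\cdot$ by [9, Theorem 3.9.1], and hence of $(P_n)$.

For $u\in\mathcal D$ with $u\ge1$ put
$$S^u_t:=u(x_t)\exp\Big(-\int_0^t\frac{L^{\Lambda_s}u(x_s)}{u(x_s)}\,ds\Big).$$
By integration by parts, the positive process $S^u$ is a supermartingale if and only if $M^u$ is a local supermartingale. Since $M^{C-u}=-M^u$ for constant $C$, relaxed controls are characterized by the supermartingale property of all the processes $S^u\wedge k$. The variable $S^u_t\wedge k$ is bounded, and it is continuous at every point of $\Omega$ whose state path does not jump at $t$. So this property passes to weak limits. The last claim follows from Assumption B(a).

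(ii) For bounded $h$ the integral is a bounded continuous function on $\Omega$, and (4) gives the general case. If paths $x^n$ converge to $x$, then $\eta(x^n_t)\to\eta(x_t)$ for a.e. $t$. For fixed $x_\cdot$, the integral in $D_\eta$ is the supremum of $\int e^{-\alpha t}(\Lambda_t-\eta(x_t))(g_t)\,dt$ over measurable, finitely valued maps $t\mapsto g_t\in\mathrm{Lip}$. Each of these is continuous in $\Lambda$. Hence the integral is lower semicontinuous on $\Omega$.

(iii) By (5) there is $P$-a.s. no jump at $T$, so the laws of $x_T$ converge. Apply Skorokhod's representation and Fatou's lemma, with uniform integrability supplied by (4). ∎

Consequently $V_r$ is upper semicontinuous, and the supremum defining it is attained.

**Lemma 5.2** *Let $P\in\mathcal P(x)$ and $T\ge0$.*

*(i) Let $\mathcal H$ be a countably generated σ-field with $\mathcal F_T\subseteq\mathcal H\subseteq\mathcal F_{T+}$. The conditional law of $(x_{T+\cdot},\Lambda_{T+\cdot})$ given $\mathcal H$ belongs a.s. to $\mathcal P(x_T)$.*

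*(ii) If $Q_\omega\in\mathcal P(x_T(\omega))$ is $\mathcal F_T$-measurable, then the law that follows $P$ up to $T$ and $Q_\omega$ afterwards belongs to $\mathcal P(x)$.*

*Proof.* The set $\{(u,Lu):u\in\mathcal D,\ u\ge1\}$ is separable for locally uniform convergence. By bounded convergence, countably many of the supermartingale conditions in the preceding proof therefore characterize relaxed controls. Moreover, $S^u_{T+\cdot}$ is the shifted process $S^u$ times a positive $\mathcal F_T$-measurable factor. Both assertions are now the usual stability of supermartingales under conditioning and concatenation; see [20, Sections 1.2 and 6.1]. ∎

We next carry out Krylov's selection. Let $I_0(P):=J(r,P)$, and let $I_1,I_2,\dots$ enumerate the functionals
$$E\int_0^\infty e^{-jt}h(x_t,\Lambda_t)\,dt,$$
where $j\ge1$ is an integer and $h$ runs over a countable dense subset of $C_c(X\times A)$. Put $\mathcal P_0:=\mathcal P$, let $\mathcal P_{k+1}(x)$ be the set of maximizers of $I_k$ in $\mathcal P_k(x)$, and let $\mathcal P_\infty(x):=\bigcap_k\mathcal P_k(x)$. These sets are nonempty and compact.

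**Lemma 5.3** *For all $P\in\mathcal P(x)$ and $T\ge0$,*
$$V_r(x)\ge E\Big[\int_0^Te^{-\alpha t}r(x_t,\Lambda_t)\,dt+e^{-\alpha T}V_r(x_T)\Big]. \tag{6}$$
*There is an optimal randomized stationary strategy $(\eta,P_x)$ with $P_x\in\mathcal P_\infty(x)$. Moreover, $\Lambda_t=\eta(x_t)$ holds a.e. under every element of $\mathcal P_\infty(x)$.*

*Proof.* We use three facts from [20, Section 12.1]. An upper semicontinuous compact-valued multifunction is Borel. Passing to the maximizers of an upper semicontinuous function preserves this property. A Borel compact-valued multifunction has a Borel selector. Applied on each sublevel set of $W$, they show that every $\mathcal P_k$, and the decreasing limit $\mathcal P_\infty$, has a Borel selector. Concatenating $P$ with a selector of $\mathcal P_1$ gives (6).

Suppose that $\mathcal P_k$ is stable under conditioning on $\mathcal F_T$ and under concatenation with its own selectors. This is true for $k=0$. Let $P\in\mathcal P_{k+1}(x)$, and concatenate it at time $T$ with a selector of $\mathcal P_{k+1}$. The result lies in $\mathcal P_k(x)$. The value of $I_k$ does not decrease, and it increases strictly unless the conditional laws of $P$ lie a.s. in $\mathcal P_{k+1}(x_T)$. As $P$ is a maximizer, both stability properties pass to $\mathcal P_{k+1}$. Hence $\mathcal P_\infty$ is stable under conditioning.

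Let $P_x$ be a Borel selector of $\mathcal P_\infty$. By uniqueness of Laplace transforms and right continuity, all elements of $\mathcal P_\infty(x)$ give the same law to $x_t$ and the same mean to $\int_0^t\Lambda_sds$. Thus, for $P\in\mathcal P_\infty(x)$ and $u\in C_b(X)$,
$$E[u(x_{t+s})|\mathcal F_t]=E_{x_t}u(x_s),\qquad E\Big[n\int_t^{t+1/n}\Lambda_sds\,\Big|\,\mathcal F_t\Big]=\eta_n(x_t),$$
where $\eta_n(y):=nE_y\int_0^{1/n}\Lambda_sds$. The first identity is the Markov property. For a.e. $t$, the average in the second converges a.s. to $\Lambda_t$, which is $\mathcal F_t$-measurable. So $\eta_n(x_t)\to\Lambda_t$ a.s. Define $\eta:=\lim\eta_n$ where the limit exists, and let $\eta$ be a fixed Dirac measure elsewhere. ∎

**Lemma 5.4** *For the strategy of Lemma 5.3 and every $x$, the restriction of $\eta(x_t)$ to $A_0(x_t)$ is carried by at most one point, $dt\otimes P_x$-a.e.*

*Proof.* Let $\mu(dt,dy)$ be the random measure recording the times and destinations of the jumps of $x_\cdot$, and let $\nu$ be its compensator under $P_x$. We first show that
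$$\nu(dt,dy)\ge dt\int_{A_0(x_{t-})}\eta(da|x_{t-})\,q(dy|x_{t-},a). \tag{7}$$
Let $u,u'\in\mathcal D$ be nonnegative, with disjoint compact supports. Then
$$\sum_{s\le t}u'(x_{s-})u(x_s)=\int_0^tu'(x_{s-})\,du(x_s),$$
and this process has compensator $\int_0^tu'(x_s)L^{\Lambda_s}u(x_s)ds$. At a zero $z$ of $u$ we have $L^au(z)\ge0$ for every $a$, by Dynkin's formula under $P^{\delta_a}_z$ for small times. Discarding the actions outside $A_0$ gives (7) tested against $u'(x_{t-})u(y)$ on any time interval. By the Stone–Weierstrass theorem, countably many such tests imply (7) on $\{y\ne x_{t-}\}$, which carries its right side.

Fix $g\in\mathrm{Lip}$ and $k\ge1$. Let $B(y):=\{a\in A_0(y):q(X|y,a)\le k\}$. Let $\bar g(y)$ be the mean of $g$ under $\eta(y)$ conditioned on $B(y)$, or $0$ if $B(y)$ is null. Put
$$\gamma_y(da):=\tfrac14 1_{B(y)}(a)\,(g(a)-\bar g(y))\,\eta(da|y).$$
This signed measure has total mass zero. By (7), the measure $dt\int\gamma_{x_{t-}}(da)\,q(dy|x_{t-},a)$ has a predictable density $\psi$ with respect to $\nu$, and $|\psi|\le1/4$.

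Let $Z$ be the martingale $\int\psi\,d(\mu-\nu)$, stopped at the first time $\tau$ at which its modulus reaches $1/4$. Its jumps are bounded by $1/4$, so $|Z|\le1/2$. For $u\in\mathcal D$,
$$\langle M^u,Z\rangle_t=\int_0^{t\wedge\tau}\!\!\int L^au(x_s)\,\gamma_{x_s}(da)\,ds.$$
The measures
$$\Lambda^\pm_t:=\Lambda_t\pm1_{\{t\le\tau\}}\,\gamma_{x_t}/(1\pm Z_t)$$
are probabilities for a.e. $t$. By Girsanov's theorem, the law $P^\pm$ of $(x_\cdot,\Lambda^\pm)$ under $(1\pm Z_\infty)P_x$ belongs to $\mathcal P(x)$.

Since $(1+Z_t)\Lambda_t^++(1-Z_t)\Lambda_t^-=2\Lambda_t$, we have $I_j(P^+)+I_j(P^-)=2I_j(P_x)$ for every $j$. By induction on $j$, both $P^\pm$ belong to $\mathcal P_\infty(x)$. Lemma 5.3 then gives $\Lambda^+_t=\eta(x_t)$ a.e., so $\gamma_{x_t}=0$ for a.e. $t\le\tau$. This forces $Z\equiv0$, and hence $\tau=\infty$.

Thus $g$ is $\eta(x_t)$-a.e. constant on $B(x_t)$ for a.e. $t$. To finish, let $g$ run over a countable family that separates the points of $A$, and let $k\to\infty$. ∎

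**Lemma 5.5** *Let $v:X\to\mathbb R$ be lower semicontinuous and let $h\in C(X\times\mathbb M)$, both $o(W)$. Suppose that*
$$v(x)\ge E^m_x\Big[\int_0^Te^{-\alpha t}h(x_t,m)\,dt+e^{-\alpha T}v(x_T)\Big] \tag{8}$$
*for all $x\in X$, all $T>0$ and all $m$ in a dense subset of $\mathbb M$. Then $v(x)\ge J(h,P)$ for every $P\in\mathcal P(x)$. Moreover, $V_r$ is continuous.*

*Proof.* By Lemma 5.1 the right side of (8) is lower semicontinuous in $(x,m)$, so (8) holds for every $m$.

Consider a step control with mesh $T$, and let $m_i$ be its action on $(iT,(i+1)T)$. By Lemma 5.2(i) and Assumption B(a), given $\mathcal F_{iT}$ and $m_i$ the state evolves on $[iT,(i+1)T]$ according to $P^{m_i}_{x_{iT}}$. (To apply the uniqueness in B(a), continue with the action $m_i$ after the interval.) Iterating (8) and using (4) proves the claim for step controls. Assumption B(b) extends it to all relaxed controls.

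Finally, let $v$ be the lower semicontinuous envelope of $V_r$, and take $h=r$. By (6), the right side of (8) is a lower semicontinuous minorant of $V_r$, so (8) holds. Therefore $v\ge V_r$. Since $V_r$ is also upper semicontinuous, it is continuous. ∎

## 6 Proof of results in Section 3

The following lemma measures what a randomizing controller can earn from an oscillating reward.

**Lemma 6.1** *Let $(x^\circ,m^\circ)$ be restless, with functions $w_n$, and suppose that $m^\circ$ is not a Dirac measure. There are $g\in\mathrm{Lip}$ and a bounded continuous function $\zeta\ge0$ on $X\times\mathbb M$, which is 1-Lipschitz in $m$ and positive at $(x^\circ,m^\circ)$, with the following property.*

*Let $r'$ satisfy Assumption A(b), let $\eta:X\to\mathbb M$ be continuous, and let $\varepsilon>0$. Put*
$$r_n(x,a):=r'(x,a)+\varepsilon\,w_n(x)\big(g(a)-\eta(x)(g)\big).$$
*Then, for all $x\in X$ and $P\in\mathcal P(x)$,*
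$$\liminf_{n\to\infty,\ y\to x}V_{r_n}(y)\ \ge\ J(r',P)+\varepsilon J(\zeta,P)-\varepsilon D_\eta(P).$$

*Proof.* Take $N,O,O',\kappa$ from Definition 3.1. We may assume that $N$ is relatively compact. Let $N_0\subseteq N$ be a compact neighborhood of $x^\circ$. Choose $g\in\mathrm{Lip}$ with $\operatorname{Var}_{m^\circ}(g)>0$, and a continuous $\zeta_0:X\to[0,1]$ supported in $N_0$ with $\zeta_0(x^\circ)=1$. For small $\delta>0$, the function $\zeta(x,m):=\zeta_0(x)(\delta-\rho(m,m^\circ))^+$ satisfies
$$\zeta(x,m)\le\tfrac12\kappa^3\operatorname{Var}_m(g)\,1_{N_0}(x)1_O(m). \tag{9}$$

Let $v(x)$ be the lower limit in the statement. It is lower semicontinuous and $o(W)$. By Lemma 5.5 it suffices to prove (8) for $m\in O'\cup(\mathbb M\setminus O)$, with
$$h(x,m):=r'(x,m)+\varepsilon\zeta(x,m)-\varepsilon\rho(m,\eta(x)).$$
Fix $x$, $T$ and $m$. Passing to a subsequence of indices, choose $y_n\to x$ with $V_{r_n}(y_n)\to v(x)$.

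If $m\notin O$, then $r_n(\cdot,m)\ge h(\cdot,m)$. In this case (8) follows from (6) applied to $P^m_{y_n}$, and from Lemma 5.1. From now on let $m\in O'$, with functions $u_n,v_n$ as in (2).

*Step 1: a modulated control.* Choose $k_n\to\infty$ so slowly that $k_n\|u_n\|\to0$. For a path $x_\cdot$ define
$$Y_t:=k_n\int_0^te^{-k_n(t-s)}w_n(x_s)\,ds,\qquad \theta_t:=w_n(x_t)-Y_t.$$
Then $|Y_t|\le1$, $|\theta_t|\le2$ and $\dot Y_t=k_n\theta_t$. We claim that there is $P_n\in\mathcal P(y_n)$ under which
$$\Lambda_t(da)=\big(1+\tfrac\kappa2\,\theta_t\,(g(a)-m(g))\big)\,m(da)\quad\text{for a.e. }t. \tag{10}$$
The right side is a probability lying between $(1-\kappa)m$ and $(1+\kappa)m$.

To construct $P_n$, freeze the right side of (10) at the times $i/j$ and concatenate the corresponding constant-action laws. By Lemma 5.1(i), these step controls have a limit point as $j\to\infty$. If paths $x^j$ converge to $x$, then $\theta_{\lfloor jt\rfloor/j}(x^j)\to\theta_t(x)$ at each continuity point $t$ of $x$. Hence the limit satisfies (10).

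Since $|\int_0^t\theta_sds|=|Y_t|/k_n\le1/k_n$, every limit point of $(P_n)$ has $\Lambda\equiv m$. Assumption B(a) gives $P_n\to P^m_x$.

*Step 2: the modulation does not die out.* We show that
$$E_n\int_0^Te^{-\alpha t}\theta_t^2\,dt\ \ge\ \kappa^2E_n\int_0^Te^{-\alpha t}1_{N_0}(x_t)\,dt-o(1). \tag{11}$$
Put $T_0:=0$ and
$$S_i:=T\wedge\inf\{t\ge T_{i-1}:x_t\in N_0\},\qquad T_i:=T\wedge\inf\{t\ge S_i:x_t\notin N\}.$$
On $[S_i,T_i)$ the state is in $N$. For large $n$, (2) gives there
$$\kappa\le|\theta_t|+\Xi_t,\qquad\text{where }\ \Xi_t:=Y_tL^{\Lambda_t}u_n(x_t)+L^{\Lambda_t}v_n(x_t).$$
Consequently $\theta_t^2\ge2\kappa|\theta_t|-\kappa^2\ge\kappa^2-2\kappa\,\Xi_t$ on $[S_i,T_i)$.

Apply Dynkin's formula to $e^{-\alpha t}(Y_tu_n(x_t)+v_n(x_t))$ between $S_i$ and $T_i$. All terms are bounded, because $N$ is relatively compact. Using $|\dot Y|\le2k_n$, we obtain
$$\Big|E_n\int_{S_i}^{T_i}e^{-\alpha t}\,\Xi_t\,dt\Big|\le(2+\alpha T)(\|u_n\|+\|v_n\|)+2Tk_n\|u_n\|=:\delta_n,$$
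and $\delta_n\to0$.

On the event $\{S_{j+1}=T\}$, the first $j$ intervals $[S_i,T_i)$ cover $\{t<T:x_t\in N_0\}$. Summing over them proves (11) with an error of at most
$$2\kappa j\delta_n+\kappa^2T\,P_n(S_{j+1}<T).$$
The sets $N_0$ and $X\setminus N$ are at positive distance, and $(P_n)$ is tight for the Skorokhod topology. Hence $\sup_nP_n(S_{j+1}<T)\to0$ as $j\to\infty$. Letting $n\to\infty$ and then $j\to\infty$ gives (11).

*Step 3: the gain.* By (10), $\Lambda_t(g)=m(g)+\frac\kappa2\theta_t\operatorname{Var}_m(g)$. Therefore
$$w_n(x_t)\big(\Lambda_t(g)-\eta(x_t)(g)\big)\ge\tfrac\kappa2\operatorname{Var}_m(g)\,\theta_tw_n(x_t)-\rho(m,\eta(x_t)).$$
Now
$$\theta_tw_n(x_t)=\theta_t^2+\frac1{2k_n}\frac{d}{dt}Y_t^2 .$$
Since $Y_0=0$, integration by parts shows that $\int_0^Te^{-\alpha t}d(Y_t^2)\ge0$. Combining these facts with (9) and (11), and applying (6) to $r_n$ and $P_n$, we get
$$V_{r_n}(y_n)\ge E_n\Big[\int_0^Te^{-\alpha t}\big(r'(x_t,\Lambda_t)+\varepsilon\zeta(x_t,m)-\varepsilon\rho(m,\eta(x_t))\big)dt+e^{-\alpha T}V_{r_n}(x_T)\Big]-o(1).$$
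As $P_n\to P^m_x$, parts (ii) and (iii) of Lemma 5.1 yield (8). ∎

**Proof of Theorem 3.3.** Let $U$ be the open set of restless pairs $(x,m)$ with $m$ not a Dirac measure. By the Lindelöf property, there is a countable family $\mathcal Z$ of functions from Lemma 6.1 such that the sets $\{\zeta>0\}$ cover $U$. Let $\mathcal E$ be a countable subset of $C(X,\mathbb M)$ that is dense for locally uniform convergence.

For $\zeta\in\mathcal Z$ and $\eta\in\mathcal E$ put
$$G_{\zeta,\eta}(P):=E\int_0^\infty e^{-\alpha t}\zeta(x_t,\eta(x_t))\,dt.$$
For an integer $j\ge1$, let $F(\zeta,\eta,j)$ be the set of $p\in C_b(X\times A)$ for which there are $x\in X$ and $P\in\mathcal P(x)$ with
$$W(x)\le j,\qquad J(r+p,P)=V_{r+p}(x),\qquad 3D_\eta(P)\le G_{\zeta,\eta}(P)-1/j.$$
We show that (i) each of these sets is closed, (ii) each has empty interior, and (iii) the conclusion of the theorem holds outside their union. Baire's theorem then completes the proof. In (i) and (ii) we write $F$, $G$ and $D$ for short.

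*Proof of (i).* Let $p_n\in F$ converge to $p$, with witnesses $(x_n,P_n)$. By Lemma 5.1 we may assume that $(x_n,P_n)\to(x,P)$. Since $V_{r+p}$ is continuous,
$$J(r+p,P)=\lim J(r+p_n,P_n)=\lim V_{r+p_n}(x_n)=V_{r+p}(x).$$
The functional $G$ is continuous and $D$ is lower semicontinuous. So $(x,P)$ is a witness for $p$.

*Proof of (ii).* Suppose that $F$ contains the closed ball with center $p$ and radius $\varepsilon>0$. Put $r':=r+p$, and define $r_n$ as in Lemma 6.1, using the functions $g$ and $w_n$ associated with $\zeta$. Then $r_n-r\in F$ for every $n$. Take witnesses $(x_n,P_n)$, and a subsequence along which they converge to some $(x,P)$. As in (i), $3D(P)\le G(P)-1/j$.

Since $|w_n|\le1$,
$$V_{r_n}(x_n)=J(r_n,P_n)\le J(r',P_n)+\varepsilon D(P_n).$$
Hence, along the subsequence,
$$\limsup V_{r_n}(x_n)\le J(r',P)+\tfrac\varepsilon3\big(G(P)-1/j\big).$$
On the other hand, $J(\zeta,P)\ge G(P)-D(P)$, because $\zeta$ is 1-Lipschitz in $m$. Lemma 6.1 gives
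$$\liminf V_{r_n}(x_n)\ge J(r',P)+\varepsilon\big(G(P)-2D(P)\big)\ge J(r',P)+\tfrac\varepsilon3\big(G(P)+2/j\big).$$
This is a contradiction.

*Proof of (iii).* Let $p$ lie in none of the sets $F(\zeta,\eta,j)$, and let $(\eta^*,P_x)$ be the optimal strategy that Lemma 5.3 provides for $r+p$. Then
$$G_{\zeta,\eta}(P_x)\le3D_\eta(P_x)\qquad\text{for all }x\in X,\ \zeta\in\mathcal Z,\ \eta\in\mathcal E.$$
Fix $x$. As $\mathbb M$ is convex, Lusin's theorem and partitions of unity give $\eta_k\in\mathcal E$ converging to $\eta^*$ in measure, with respect to the discounted occupation measure of $x_\cdot$ under $P_x$. Since $\Lambda_t=\eta^*(x_t)$ a.e., we have $D_{\eta_k}(P_x)\to0$ and $G_{\zeta,\eta_k}(P_x)\to J(\zeta,P_x)$. Therefore $J(\zeta,P_x)=0$ for all $\zeta\in\mathcal Z$, and so $(x_t,\eta^*(x_t))\notin U$ for $dt\otimes P_x$-a.e. $(t,\omega)$.

Consider the Borel set of states $y$ such that $\eta^*(y)$ is not a Dirac measure, and either $(y,\eta^*(y))$ is restless or $\eta^*(y)$ is carried by $A_0(y)$. By the above and Lemma 5.4, the process spends zero time in this set under every $P_x$. Redefine $\eta^*$ there as a fixed Dirac measure, keeping the family $P_x$. The resulting strategy has the stated property. ∎

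**Proof of Theorem 3.2.** (i) Choose $p$ as in Theorem 3.3 with $\|p\|\le\alpha\varepsilon/2$, and let $f\in\mathbb F$ be optimal for $r+p$. Then
$$V(f,\cdot)\ge V_{r+p}-\varepsilon/2\ge V^*-\varepsilon.$$

(ii) Continuity was proved in Lemma 5.5. Integrating (6) against $\lambda e^{-\lambda T}dT$ gives $V^*\ge R^f_{\alpha+\lambda}(r_f+\lambda V^*)$ for each $f\in\mathbb F$. Conversely, the resolvent identity gives
$$V(f,\cdot)=R^f_{\alpha+\lambda}\big(r_f+\lambda V(f,\cdot)\big)\le R^f_{\alpha+\lambda}(r_f+\lambda V^*).$$
Taking the supremum over $f$ and using (i) proves (3). If $v,v'\in B_W$ both solve (3), then (4) yields
$$\|v-v'\|_W\le\frac{\lambda}{\lambda+\alpha-c}\,\|v-v'\|_W,$$
so $v=v'$. ∎

## 7 Proof of results in Section 4

**Controlled diffusions with jumps.**

**Lemma 7.1** *Assumptions CD(a) and CD(b) imply Assumptions A and B.*

*Proof.* Put $\bar\sigma(x,m):=(\int\sigma\sigma^{\mathsf T}(x,a)\,m(da))^{1/2}$. This matrix is continuous in $(x,m)$. It is the modulus of the operator $\xi\mapsto\sigma(x,\cdot)^{\mathsf T}\xi$, with values in $L^2(m)$. The Araki–Yamagami inequality $\||S|-|T|\|_{HS}\le\sqrt2\,\|S-T\|_{HS}$ [2] shows that it is Lipschitz in $x$, uniformly in $m$.

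Let $\lambda_0>0$ bound the total mass of $q$, and define the weakly continuous stochastic kernel
$$Q(\cdot|x,m):=\lambda_0^{-1}q(\cdot|x,m)+\big(1-\lambda_0^{-1}q(\mathbb R^d|x,m)\big)\delta_x .$$
By the equivalence of martingale problems and stochastic equations [12, Chapters XIII–XIV], and after adding fictitious jumps, every relaxed control can be realized as follows. There are a Brownian motion $B$ and Poisson times $T_i$ of rate $\lambda_0$ in a common filtration. Between these times,
$$dx_t=b(x_t,\Lambda_t)\,dt+\bar\sigma(x_t,\Lambda_t)\,dB_t,$$
and $x_{T_i}$ has conditional law $Q(\cdot|x_{T_i-},\Lambda_{T_i})$ given the strict past. Itô's formula and CD(b) now give Assumption A. For constant $\Lambda$ the equation has Lipschitz coefficients, which gives Assumption B(a).

For B(b), define $\Lambda^k$ on each dyadic interval of length $2^{-k}$ as the average of $\Lambda$ over the preceding one, with a fixed value on the first interval. By Lebesgue's differentiation theorem, $\Lambda^k_t\to\Lambda_t$ holds $dt\otimes P$-a.e. With predictable versions, it therefore holds a.s. at each $T_i$.

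Construct $x^k$ from $x^k_0=x_0$, the control $\Lambda^k$, and the same $B$ and $T_i$. At time $T_i$, draw $x^k_{T_i}$ given $x_{T_i}$ from a measurably chosen optimal coupling of $Q(\cdot|x_{T_i-},\Lambda_{T_i})$ and $Q(\cdot|x^k_{T_i-},\Lambda^k_{T_i})$, for the cost $\min\{1,|y-y'|\}$. The law of $(x^k,\Lambda^k)$ is a step control.

Suppose that $x^k_{T_i}\to x_{T_i}$ in probability, where $T_0:=0$. Gronwall's inequality gives uniform convergence in probability on $[T_i,T_{i+1})$. Weak continuity of $Q$ then gives convergence at $T_{i+1}$. By induction $x^k\to x$ locally uniformly in probability, and B(b) follows by dominated convergence. ∎

**Lemma 7.2** *Under Assumption CD(a), the pair $(x^\circ,m^\circ)$ is restless if $\sigma(x^\circ,\cdot)\not\equiv0$ or $b(x^\circ,m^\circ)\ne0$.*

*Proof.* Fix a unit vector $\xi$ and a bounded open neighborhood $N$ of $x^\circ$, both to be specified. Set
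$$w_n(x):=\cos(n\,\xi\cdot x),\qquad S:=\sup_{N\times A}|\sigma|.$$
Below, $C$ denotes constants depending only on $d$ and on the Lipschitz constant of $\sigma$.

Given $m\in\mathbb M$, the function $s(x):=(\int|\sigma(x,a)^{\mathsf T}\xi|^2m(da))^{1/2}$ is Lipschitz. Let $s_n$ be its mollification at scale $n^{-1/2}$, so that
$$|s_n-s|\le Cn^{-1/2},\qquad|\nabla s_n|\le C,\qquad|\nabla^2s_n|\le Cn^{1/2}.$$
Put $\ell_n:=n+n^2s_n^2$. Using $n\le\ell_n$ and $ns_n\le\ell_n^{1/2}$, we find
$$C^{-1}\le\frac{n+n^2s^2}{\ell_n}\le C,\qquad|\nabla\ell_n^{-1}|\le Cn\,\ell_n^{-3/2},\qquad|\nabla^2\ell_n^{-1}|\le Cn\,\ell_n^{-1}.$$

Let $F_1(z):=\sin z-\cos z$ and $F_2(z):=(\cos2z-\sin2z)/8$. Direct computation gives
$$\cos z\,F_1'+F_2'=\tfrac12+\tfrac14(\cos2z+\sin2z)=:H(z)\in[\tfrac18,1],\qquad \cos z\,F_1''+F_2''=\tfrac12 .$$
Define $\phi_{i,n}(x):=\chi(x)F_i(n\,\xi\cdot x)/\ell_n(x)$, where $\chi\in C_c^\infty$ is fixed and equals $1$ on $N$. Then $\phi_{i,n}\in\mathcal D$ and $\|\phi_{i,n}\|=O(1/n)$.

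Let $m/2\le m'\le3m/2$. Write $\beta:=\xi\cdot b(x,m')$, and let $s'$ be defined like $s$ with $m'$ in place of $m$. Thus $s^2/2\le s'^2\le3s^2/2$. On $N$ we have
$$L^{m'}\phi_{i,n}=\ell_n^{-1}\big(n\beta F_i'+\tfrac12n^2s'^2F_i''\big)+e_{i,n},\qquad|e_{i,n}|\le C(S+S^2)\frac n{\ell_n}+o(1),$$
with $o(1)$ uniform in $x$, $m$ and $m'$. Indeed, the mixed second-order term is bounded by $CnSs'|\nabla\ell_n^{-1}|\le CSn/\ell_n$. The term containing $\nabla^2\ell_n^{-1}$ is bounded by $CS^2n/\ell_n$. The term containing $b\cdot\nabla\ell_n^{-1}$ is $O(n^{-1/2})$, and the jump term is $O(1/n)$. It follows that
$$w_nL^{m'}\phi_{1,n}+L^{m'}\phi_{2,n}=\ell_n^{-1}\big(n\beta H+\tfrac14n^2s'^2\big)+w_ne_{1,n}+e_{2,n}.$$

*Case 1: $\sigma(x^\circ,a^\circ)\ne0$ for some $a^\circ$.* Choose $\xi$ and $N$ so that $\sigma(\cdot,a^\circ)^{\mathsf T}\xi$ does not vanish on $\bar N$. Let $O=\mathbb M$, and let $O'$ be the dense set of measures with an atom at $a^\circ$. For $m\in O'$, the function $s$ is bounded away from zero on $N$. Hence $n/\ell_n\to0$ and $n^2s^2/\ell_n\to1$ uniformly on $N$. The last display is then at least $1/8-o(1)$, and $|L^{m'}\phi_{1,n}|\le2$ for large $n$. So (2) holds with $u_n=\phi_{1,n}/2$, $v_n=\phi_{2,n}/2$ and $\kappa=1/20$.

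*Case 2: $\sigma(x^\circ,\cdot)\equiv0$ and $\beta_0:=|b(x^\circ,m^\circ)|>0$.* Let $\xi=b(x^\circ,m^\circ)/\beta_0$. Choose $N$, $O$ and $\kappa\le1/2$ so small that $S\le1$, and that $\beta_0/2\le\beta\le2\beta_0$ on $N$ whenever $m\in O$ and $(1-\kappa)m\le m'\le(1+\kappa)m$. The main term of the last display is then at least
$$\ell_n^{-1}\big(n\beta_0/16+n^2s^2/8\big)\ge c_1>0,$$
and $|L^{m'}\phi_{1,n}|\le C_1$ for large $n$. The constants $c_1$ and $C_1$ depend only on $\beta_0$ and $C$.

Since $\sigma(x^\circ,\cdot)\equiv0$, shrinking $N$ makes $S$ as small as we wish. We can thus arrange that $|e_{1,n}|+|e_{2,n}|\le c_1/2$ for large $n$. Then (2) holds with $O'=O$, $u_n=\phi_{1,n}/C_1$ and $v_n=\phi_{2,n}/C_1$, after reducing $\kappa$ to at most $c_1/(2C_1)$. ∎

**Proof of Theorem 4.1.** Part (i) follows from Lemmas 7.1 and 7.2, and from Theorem 3.3 with $\|p\|\le\alpha\varepsilon/2$.

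For (ii), take $K_0:=\{(x,a):b(x,a)=0,\ \sigma(x,a)=0\}$, and discard any mass that $q(\cdot|x,a)$ puts on $x$. If $(x,m)$ is not restless, then $\sigma(x,\cdot)\equiv0$ and $b(x,m)=0$. The barycenter of a probability carried by a bounded subset of $\mathbb R^d$ lies in the convex hull of that subset. So CD(c) forces $b(x,a)=0$ for $m$-a.e. $a$, that is, $m(A_0(x))=1$. ∎

**Proof of Proposition 4.2.** For a bounded continuous reward, CD(b) holds with $W=(1+x^2)^\delta$ and $\delta>0$ small. Sufficiency therefore follows from Theorem 4.1.

For necessity, let $f\in\mathbb F$. Its paths are absolutely continuous and satisfy $\dot x_t=b(x_t,f(x_t))$ a.e. The change of variables formula gives
$$\int_0^T|\dot x_t|\,dt=\int_{x_0}^{x_T}\operatorname{sign}b(z,f(z))\,dz\le|x_T-x_0|. \tag{12}$$
If CD(c) fails, there are $x^\circ$ and $a_\pm$ with $b(x^\circ,a_-)<0<b(x^\circ,a_+)$. Take
$$r(x,a):=-\min\{1,|x-x^\circ|\}-\operatorname{dist}(a,\{a_-,a_+\}).$$
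A mixture of $a_-$ and $a_+$ keeps the state at $x^\circ$, so $V^*(x^\circ)=0$.

Suppose that $V(f_k,x^\circ)\to0$ for some $f_k\in\mathbb F$. The paths starting at $x^\circ$ are uniformly Lipschitz on $[0,1]$, so $\sup_{t\le1}|x_t-x^\circ|\to0$ in probability. Also, the distance from $f_k(x_t)$ to $\{a_-,a_+\}$ tends to zero in measure. For $T=1$, the right side of (12) then tends to zero in probability, while the left side is at least $\min_\pm|b(x^\circ,a_\pm)|-o(1)$. This is impossible. ∎

**Controlled spin systems.**

**Proof of Theorem 4.4.** Assumption A is immediate. Assumption B(a) is the existence and uniqueness theorem for spin systems with bounded rates of finite range [17, Chapter I].

For B(b), realize a given relaxed control by thinning independent Poisson clocks of rate $c_+$, one for each site. Define $\Lambda^k$ as in Lemma 7.1, and drive $x^k$ by $\Lambda^k$ with the same clocks and thinning variables. Let $\delta_i^k(t)$ be the probability that $x$ and $x^k$ have differed at site $i$ by time $t$. Then
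$$\delta^k_i(t)\le c_+\sum_{|j-i|\le R}\int_0^t\delta^k_j(s)\,ds+E\int_0^t|c_i(x_s,\Lambda^k_s)-c_i(x_s,\Lambda_s)|\,ds.$$
The last term is at most $c_+t$, and it tends to zero for each $i$. Gronwall's inequality, applied to $\sum_i2^{-|i|}\delta^k_i(t)$, shows that $x^k_t\to x_t$ in probability. This proves B(b).

Finally, let $w_n$ be the product of the spins over a set $\Gamma_n$ of $n$ sites. Then
$$L^{m'}w_n=-2w_n\sum_{i\in\Gamma_n}c_i(\cdot,m').$$
Hence (2) holds on all of $X$, for all $m'$, with $u_n=-w_n/(2nc_+)$, $v_n=0$ and $\kappa=c_-/(2c_+)$. Every pair is restless, and Assumption C follows. ∎
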